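# Limits of the Gaussian Approximation of a Recursive Stochastic Algorithm with Random Covariance, with Applications to Urn Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2016) approximated a stochastic approximation algorithm almost surely by a process that is Gaussian given the limiting noise covariance $\Gamma$. He assumed that $\Gamma$ is known after finitely many steps and left the general case open. We show that the general statement is false, however fast the conditional covariances converge. Among laws of $\Gamma$ with finite mean, the approximation is guaranteed exactly for the purely atomic ones.

The obstruction can be arithmetic. For a scalar algorithm with bounded noise and one parameter $\lambda\in(1/2,1)$, the best error is of order $n^{-1}\log n$ outside a set of $\lambda$ of Hausdorff dimension zero. Whenever $1/\lambda$ is a Pisot number, it is of order $(n^{-1}\log\log n)^{1/2}$, the size of the fluctuations themselves.

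For positive definite $\Gamma$ we give a necessary and sufficient condition for approximating the noise. We also prove the approximation when the joint limiting covariance is a function of the limit of a driftless recursion with gain $1/n$ and nondegenerate noise. This yields a central limit theorem, conditional on the limiting composition, for randomly reinforced urns whose reinforcements have equal means and are bounded away from $0$ and $\infty$.

## 1. Introduction

Urn models and response-adaptive designs are often analysed by writing them as a stochastic approximation (SA) algorithm
$$
\theta_{n+1}=\theta_n-\frac{h(\theta_n)}{n+1}+\frac{\Delta M_{n+1}+r_{n+1}}{n+1};\tag{1.1}
$$
see Laruelle and Pagès (2013). Here $\theta_n\in\mathbb R^d$ is a row vector, $M_n$ is an $(\mathcal F_n)$-martingale with $M_0=0$, and $r_n$ is a remainder. Put $\langle M\rangle_n=\sum_{m\le n}\mathsf E[(\Delta M_m)^{\rm t}\Delta M_m\mid\mathcal F_{m-1}]$.

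Zhang (2016) proved stable central limit theorems (CLTs) for (1.1) in which $\Gamma=\lim\langle M\rangle_n/n$ may be any random matrix. He also compared the whole path with a solution of
$$
dG(t)=-\frac{G(t)}{t}H\,dt+\frac{dB(t)}{t}\Gamma^{1/2},\qquad t\ge1,\tag{1.2}
$$
where $B$ is a standard Brownian motion independent of $\Gamma$. The independence is what makes $G$, started at zero, a Gaussian process given $\Gamma$. His conditions on the noise are as follows.

**Assumption 1.1.** For some $0<\epsilon_0<1$ and some random positive semidefinite matrix $\Gamma$,
$$
\sum_m m^{\epsilon_0-1}\,\mathsf E\big[\|\Delta M_m\|^2\,\mathbb I\{\|\Delta M_m\|^2\ge m^{1-\epsilon_0}\}\mid\mathcal F_{m-1}\big]<\infty\quad\text{a.s.},\tag{1.3}
$$
$$
\langle M\rangle_n=n\Gamma+o(n^{1-\epsilon_0})\quad\text{a.s. or in }L_1.\tag{1.4}
$$

**Theorem 1.1** (Zhang, 2016, Theorem 3.1). *Let Assumption 1.1 hold. Let $\theta_n\to\theta^*$ and $\sum_{m\le n}r_m=o(n^{1/2-\epsilon_0})$ a.s., and let $h(\theta)=(\theta-\theta^*)H+o(\|\theta-\theta^*\|^{1+\epsilon})$ for some $\epsilon>0$. Write $\rho$ for the least real part of an eigenvalue of $H$, and $\nu$ for the largest order of a Jordan block with that real part. If $\Gamma$ is $\mathcal F_m$-measurable for some $m$, then there is a Brownian motion $B$ independent of $\Gamma$ such that, a.s.,*
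$$
\theta_n-\theta^*-G(n)=\begin{cases}o(n^{-1/2-\tau})\ \text{ for some }\tau>0,&\rho>1/2,\\ O(n^{-1/2}\log^{\nu-1}n),&\rho=1/2.\end{cases}
$$

The measurability condition comes from the strong invariance principles of Eberlein (1986), Monrad and Philipp (1991) and Zhang (2004). Remark 3.1 of Zhang (2016) records the case of general $\Gamma$ as unknown. The condition excludes even the Pólya urn. Our aim is to find out how far it can be relaxed.

We say that $M$ has an *independent approximation* if, on an extension of the probability space, there is a standard Brownian motion $B$ independent of $\Gamma$ such that
$$
M_n=B(n)\Gamma^{1/2}+o(n^{1/2-\tau})\quad\text{a.s., for some constant }\tau>0.\tag{1.5}
$$
Zhang's proof uses the measurability condition only to obtain (1.5). Conversely, if $h(\theta)=\theta$ and $r_n=0$, then $n\theta_n=M_n$, and every solution of (1.2) satisfies
$$
n\big(\theta_n-G(n)\big)=M_n-B(n)\Gamma^{1/2}+O(1).\tag{1.6}
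$$
So Theorem 1.1 extends to a given noise $M$ if and only if $M$ has an independent approximation.

Section 2 contains the lower bounds. Every law with finite mean that is not purely atomic carries a counterexample, in which the digits of $\Gamma$ record the noise. We then study a simple algorithm whose $\log\Gamma$ has the law of a rescaled Bernoulli convolution. For typical parameters it can be approximated at the rate of Komlós, Major and Tusnády (1975). At reciprocals of Pisot numbers, no approximation improves on the order given by the law of the iterated logarithm (LIL). These examples are scalar, so the obstruction differs from the failure of embedding for vector martingales studied by Monrad and Philipp (1990).

Section 3 characterizes independent approximation for positive definite $\Gamma$, and establishes it for a class of algorithms with a random limit. Section 4 treats urn models. The auxiliary results are collected in two appendices.

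Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\varphi(n)=\sqrt{2n\log\log n}$. Constants in almost sure $O(\cdot)$ bounds may be random. We use the inequality $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ for positive semidefinite matrices.

A pair $(V,y)$ of random elements is called *dominated* if its law is absolutely continuous with respect to the product of its two marginals. Absolute continuity with respect to any product of $\sigma$-finite measures suffices, because a joint density vanishes a.e. where a marginal density does.

## 2. Lower bounds

The first result identifies the laws of $\Gamma$ for which Theorem 1.1 always holds.

**Theorem 2.1.** *Let $\mu$ be a probability law on the $d\times d$ positive semidefinite matrices.*

*(i) If $\mu$ is purely atomic, every martingale satisfying Assumption 1.1 with $\Gamma\sim\mu$ has an independent approximation.*

*(ii) Suppose that $\mu$ has finite mean and is not purely atomic, and let $\delta_n>0$ be arbitrary. There is a martingale satisfying Assumption 1.1 with $\Gamma\sim\mu$,*
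$$
\|\Delta M_n\|^2\le d(\|\Gamma\|+1),\qquad\big\|\mathsf E[(\Delta M_n)^{\rm t}\Delta M_n\mid\mathcal F_{n-1}]-\Gamma\big\|\le\delta_n,
$$
*such that every Brownian motion $B$ independent of $\Gamma$ satisfies*
$$
\limsup_{n\to\infty}\frac{\|M_n-B(n)\Gamma^{1/2}\|}{\varphi(n)}=\sqrt{2\|\Gamma\|}\tag{2.1}
$$
*a.s. on the event that $\Gamma$ is not an atom of $\mu$.*

For the second result, let $\xi_1,\xi_2,\dots$ be independent fair signs and let $0<\lambda<1$. Consider the algorithm
$$
\theta_{n+1}=\theta_n-\frac{\theta_n}{n+1}+\frac{\sigma_n\xi_{n+1}}{n+1},\qquad\sigma_n=\exp\Big\{\sum_{i=1}^n\lambda^i\xi_i\Big\}.\tag{2.2}
$$
Its noise is bounded, and the conditional variances converge exponentially fast to
$$
\Gamma=e^{2Z},\qquad Z=\sum_{i\ge1}\lambda^i\xi_i.
$$
All hypotheses of Theorem 1.1 hold except measurability. Recall that a *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates lie in the open unit disc. The golden ratio is an example.

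**Theorem 2.2.** *Let $\theta_n$ be given by (2.2), and let $G$ solve (1.2) with $H=1$.*

*(i) If $\lambda\le1/2$, or if $1/\lambda$ is a Pisot number, there is a constant $c_\lambda>0$ such that, for every $B$ independent of $\Gamma$,*
$$
\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\;|\theta_n-G(n)|\ge c_\lambda\Gamma^{1/2}\quad\text{a.s.}
$$

*(ii) There is a set $E$ of Hausdorff dimension zero such that, for each $\lambda\in(1/2,1)\setminus E$, some $B$ independent of $\Gamma$ gives*
$$
\theta_n-G(n)=O(n^{-1}\log n)\quad\text{a.s.}
$$
*No Brownian motion gives $o(n^{-1}\log n)$.*

**Remark 2.1.** The proof of (i) starts from the Fourier coefficients with which Erdős (1939) showed that the law of $Z$ is singular at Pisot parameters. The additional work is to show that the corresponding oscillations are correlated with the sum of the signs (Proposition B.1).

The proof of (ii) uses Shmerkin's (2014) splitting into a factor with Fourier decay and a factor of full dimension. Conditioning on digit counts in blocks also appears in Saglietti, Shmerkin and Solomyak (2018). We do not decide the remaining parameters in $E$, and the argument gives no explicit parameter outside $E$.

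We now prove both theorems. Write $S_n=\xi_1+\dots+\xi_n$.

**Proof of Theorem 2.1.** (i) If $\Gamma$ takes countably many values, every pair $(\Gamma,y)$ is dominated. Apply Proposition A.3 with $L=M$, $V=\Gamma$ and $b_j=0$.

(ii) We may assume $\delta_n\le4^{-n}$. Take $\Gamma\sim\mu$, let $A$ be the set of atoms of $\mu$, and put $\Omega_0=\{\Gamma\notin A\}$.

We construct countable Borel partitions $\mathcal P_n$ of $A^c$ whose cells have diameter at most $\delta_{n+1}$. Start with any such $\mathcal P_0$. Since $\mu$ has no atoms in $A^c$, each cell of $\mathcal P_{n-1}$ can be split into $2^d$ parts of equal measure. Label these parts by $\{-1,1\}^d$, and refine them to obtain $\mathcal P_n$.

On $\Omega_0$, let $\xi_n$ be the label of the part containing $\Gamma$, and let $\Gamma_n$ be a fixed representative of the cell of $\mathcal P_{n-1}$ containing $\Gamma$. Off $\Omega_0$, let $\Gamma_n=\Gamma$ and use fresh independent uniform sign vectors as the $\xi_n$. Let $\mathcal F_n$ be generated by $\xi_1,\dots,\xi_n$ and by the atom, or the cell of $\mathcal P_n$, that contains $\Gamma$.

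Then $\xi_n$ is uniform on $\{-1,1\}^d$ and independent of $\mathcal F_{n-1}$, while $\Gamma_n$ is $\mathcal F_{n-1}$-measurable. The differences $\Delta M_n=\xi_n\Gamma_n^{1/2}$ satisfy Assumption 1.1 and the stated bounds. Since $\|\Gamma_n^{1/2}-\Gamma^{1/2}\|\le2^{-n}$,
$$
M_n=S_n\Gamma^{1/2}+O(1).\tag{2.3}
$$

Now condition on $\Omega_0\in\mathcal F_0$. The sequence $(\xi_n)$ is still i.i.d., and it is a function of $\Gamma$, so it is independent of $B$. Thus $S_n-B(n)$ is a centred random walk with step covariance $2I_d$. By the LIL, $(S_n-B(n))/\varphi(n)$ is a.s. bounded, and its cluster set is the ball of radius $\sqrt2$. This gives (2.1). $\square$

**Proof of Theorem 2.2.** Relation (2.3) holds for (2.2) as well. By (1.6), it suffices to study $S_n-B(n)$.

*Proof of (i).* If $\lambda\le1/2$, then $Z$ determines $(\xi_n)$ a.s., and the preceding argument gives $c_\lambda=\sqrt2$.

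Otherwise $\beta=1/\lambda\in(1,2)$ is an irrational Pisot number. Take $q$ and $\kappa$ from Proposition B.1, and let $w_j$ be $q\beta^j$ minus its nearest integer. Then $|w_j|\le C\kappa^{|j|}$ for $j\in\mathbb Z$. Define
$$
U_n=\sum_{m=1}^n\sin(2\pi q\beta^mZ).
$$
This process is a function of $\Gamma$. We show that it is correlated with $S_n$ on the diffusive scale.

Extend the signs to an i.i.d. sequence $(\xi_i)_{i\in\mathbb Z}$, and put
$$
u_m=\sin\Big(2\pi\sum_{i\in\mathbb Z}\xi_iw_{m-i}\Big).
$$
Since $q\beta^mZ\equiv\sum_{i\ge1}\xi_iw_{m-i}\pmod1$, we have $U_n=\sum_{m=1}^nu_m+O(1)$. The sequence $(u_m)$ is stationary, and it is centred by symmetry.

Let $P_i=\mathsf E[\,\cdot\mid\xi_j,j\le i]-\mathsf E[\,\cdot\mid\xi_j,j<i]$. Changing $\xi_i$ changes $u_m$ by at most $C\kappa^{|m-i|}$, so $|P_iu_m|\le C\kappa^{|m-i|}$. Hence the variables $D_i=\sum_{m\in\mathbb Z}P_iu_m$ are bounded, stationary, ergodic martingale differences. Using $u_m=\sum_iP_iu_m$ and summing the geometric bounds, we get
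$$
U_n=D_1+\dots+D_n+O(1).\tag{2.4}
$$
Put $v=\mathsf ED_0^2$ and $c=\mathsf E[D_0\xi_0]$. Independence of the signs gives
$$
c=\sum_m\mathsf E[\xi_0u_m]=\sum_m\sin(2\pi w_m)\prod_{j\ne m}\cos(2\pi w_j)
=\Big(\prod_j\cos(2\pi w_j)\Big)\sum_m\tan(2\pi w_m).
$$
Both factors on the right are nonzero by Proposition B.1.

Let $t=\operatorname{sign}c$. The LIL for square integrable stationary ergodic martingale differences (Stout, 1970) yields
$$
\limsup_n\frac{U_n+tS_n}{\varphi(n)}=\sqrt{v+1+2|c|}\quad\text{a.s.}
$$
On the other hand, $B$ is independent of $U$. So $(U,B)$ has the law it would have if $B$ were independent of all the signs, and the same LIL yields
$$
\limsup_n\frac{U_n+tB(n)}{\varphi(n)}=\sqrt{v+1}\quad\text{a.s.}
$$
This proves (i) with $c_\lambda=\sqrt{v+1+2|c|}-\sqrt{v+1}$.

*Proof of (ii).* Let $E_0$ and $E_1$ be the sets in Propositions B.2 and B.3, and put
$$
E=E_0\cup\bigcup_{k\ge1}\{\lambda:\lambda^k\in E_1\}.
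$$
This set has dimension zero. Fix $\lambda\in(1/2,1)\setminus E$, and choose $k\ge4$ with $(k-1)2^{2-k}\le\lambda^k$. Consider the i.i.d. block statistics
$$
y_j=\big(\xi_{jk+1}+\xi_{jk+2},\ \ \xi_{jk+3}+\dots+\xi_{jk+k}\big),\qquad j\ge0.
$$
We claim that $Z$ has a density conditionally on the entire sequence $y$.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $y$, and let $Z'=\sum_i\lambda^i\xi_i'$. Then
$$
Z-Z'=\sum_{j\ge0}\lambda^{jk}\chi_{j,1}+\sum_{j\ge0}\lambda^{jk}\chi_{j,2},
$$
where $\chi_{j,1}$ and $\chi_{j,2}$ are the sums of $\lambda^i(\xi_{jk+i}-\xi'_{jk+i})$ over $1\le i\le2$ and over $3\le i\le k$, respectively. The two series are independent, and each has i.i.d. digits. Call their laws $\nu_1$ and $\nu_2$. Each is a mixture of symmetrized laws, so its Fourier transform is nonnegative. Moreover,
$$
\mathsf E\,\big|\mathsf E[e^{\mathrm itZ}\mid y]\big|^2=\widehat\nu_1(t)\,\widehat\nu_2(t).\tag{2.5}
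$$

The digit $\chi_{0,1}$ takes the three values $0$ and $\pm2\lambda(1-\lambda)$. By Proposition B.3(a), $\widehat\nu_1(t)\le C|t|^{-2\gamma}$ for some $\gamma>0$.

For $\nu_2$, two distinct digit words of length $n$ give sums that differ by $2P(\lambda)$, where $P$ belongs to the class $\mathcal Q_{nk}$ of Proposition B.2. Since $\lambda\notin E_0$ and these classes increase with $n$, exponential separation holds. For the same reason, no polynomial in these classes vanishes at $\lambda$. Hence $\chi_{0,2}$ determines the vector $(\xi_i-\xi'_i)_{3\le i\le k}$.

A given value of $\xi_3+\dots+\xi_k$, attained by $N$ sign patterns, has probability $N2^{2-k}$. Conditionally on it, any specified difference vector has probability at most $1/N$. There are $k-1$ such values, so every atom of $\chi_{0,2}$ has mass at most $(k-1)2^{2-k}\le\lambda^k$.

Proposition B.3(b) now gives $\nu_2([-r,r])\le Cr^{1-\gamma}$. Since $\widehat\nu_2\ge0$, for $R\ge1$ we have
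$$
\int_{-R}^R\widehat\nu_2(t)\,dt\le C\int\widehat\nu_2(t)\frac{\sin^2(t/R)}{(t/R)^2}\,dt
=C\pi R\int\Big(1-\frac{R|x|}{2}\Big)^+\nu_2(dx)\le C'R^\gamma.
$$
Summing over dyadic ranges of $|t|$ shows that (2.5) is integrable in $t$. By Plancherel's theorem, the conditional law of $Z$ has an $L_2$ density a.s. This proves the claim, and so $(Z,y)$ is dominated.

By Proposition A.2 there is a copy $y'$ of $y$, independent of $Z$, that agrees with $y$ eventually. Komlós, Major and Tusnády (1975) provide a joint law of a simple random walk $S''$ and a Brownian motion $B$ with $S''_n-B(n)=O(\log n)$ a.s. Using fresh randomness, sample $(S'',B)$ from this law conditionally on the block statistics of $S''$ being $y'$. Then $B$ is independent of $Z$, and $S_n-S''_n=O(1)$. This proves the upper bound.

The lower bound is the classical argument based on the law of Erdős and Rényi (1970). For $l=\lfloor\frac12\log n\rfloor$, that law gives $\max_{m\le n}(B(m+l)-B(m))/l\to2$ a.s. The corresponding quantity for $S$ is at most $1$. Hence $S_n-B(n)=o(\log n)$ has probability zero. $\square$

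**Remark 2.2.** In case (i), even the CLT conditional on $\Gamma$ fails. For Pisot parameters, (2.4) gives $\mathsf E[S_nU_n]\sim cn$ and $\mathsf EU_n^2=O(n)$. By the Cauchy–Schwarz inequality,
$$
\liminf_n n^{-1}\,\mathsf E\big(\mathsf E[S_n\mid\Gamma]\big)^2>0.
$$
For $\lambda\le1/2$ this inequality is immediate. Since $S_n/\sqrt n$ is bounded in $L_4$, its conditional law cannot converge in probability to $N(0,1)$. Yet $\sqrt n\,\theta_n$ converges stably to the normal mixture $N(0,\Gamma)$, by Theorem 2.3 of Zhang (2016).

## 3. Gaussian process approximation

If $B$ is allowed to depend on $\Gamma$, then (1.5) always holds under Assumption 1.1: take $V$ constant in Proposition A.3. Independence is therefore the only obstruction. It can be tested on a blurred skeleton of $M$.

For an integer $p\ge2$, put
$$
n_j=j^p,\qquad l_j=n_{j+1}-n_j.
$$
Let $\eta_j$ be i.i.d. standard normal vectors, independent of everything else. When $\Gamma$ is positive definite, define
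$$
y^{(p)}_j=l_j^{-1/2}(M_{n_{j+1}}-M_{n_j})\Gamma^{-1/2}+\eta_j/j,\qquad j\ge1.
$$

**Theorem 3.1.** *Let Assumption 1.1 hold with $\Gamma$ positive definite a.s. Then $M$ has an independent approximation if and only if $(\Gamma,y^{(p)})$ is dominated for all sufficiently large $p$.*

In applications, $\Gamma$ is usually random because part of the system has no restoring drift and converges to a random point. The next theorem treats this situation.

**Theorem 3.2.** *Let $\zeta_n\in\mathbb R^e$ be adapted and satisfy*
$$
\zeta_n=\zeta_{n-1}+\frac{\Delta K_n+s_n}{n},\qquad\sum_{m\le n}s_m=O(n^{1/2-\epsilon_0}),\qquad\zeta_n\to\zeta\quad\text{a.s.}
$$
*Suppose that $L=(M,K)$ is a martingale satisfying Assumption 1.1 with limiting covariance $\Lambda$. Assume that $\Lambda$ is a Borel function of $\zeta$, and that its $e\times e$ block corresponding to $K$ is positive definite a.s.*

*Then, on an extension, there is a standard Brownian motion $W$ independent of $\zeta$ such that*
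$$
L_n=W(n)\Lambda^{1/2}+o(n^{1/2-\tau})\quad\text{a.s., for some }\tau>0.\tag{3.1}
$$
*In particular, $M$ has an independent approximation, and Theorem 1.1 holds for this noise without the measurability condition.*

**Remark 3.1.** Positive definiteness cannot be omitted. Example (2.2), with $\zeta_n=\log\sigma_n$ and $\Delta K_n=n\lambda^n\xi_n$, meets every other condition and has $\Lambda=\operatorname{diag}(e^{2\zeta},0)$. We make no attempt to optimize $\tau$.

**Proof of Theorem 3.1.** Suppose that $(\Gamma,a,a')$ is independent of $\eta$ and that $a_j-a'_j=O(j^{-3})$ a.s. Then $\sum_jj^2\|a_j-a'_j\|^2<\infty$. Applying the Cameron–Martin theorem conditionally on $(\Gamma,a,a')$, we see that
$$
\big(\Gamma,(a_j+\eta_j/j)_j\big)\quad\text{and}\quad\big(\Gamma,(a'_j+\eta_j/j)_j\big)
$$
have equivalent laws. So one pair is dominated if and only if the other is. We use this with $a_j=l_j^{-1/2}(M_{n_{j+1}}-M_{n_j})\Gamma^{-1/2}$.

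If (1.5) holds, take $a'_j=l_j^{-1/2}(B(n_{j+1})-B(n_j))$. Then $a_j-a'_j=O(j^{1/2-p\tau})$, which is $O(j^{-3})$ for large $p$. The second pair has independent components, so it is dominated.

Conversely, take $p$ large and let $a'_j=g_j$ be given by Proposition A.1. Then Proposition A.3 applies with $V=\Gamma$ and $b_j=(1+j^2)^{-1/2}$. $\square$

**Proof of Theorem 3.2.** Take $p$ large, and let $g_j$, $\mathcal G_j$ and $\Lambda_j$ be given by Proposition A.1. With $b_j=j^{-1/4}$, set
$$
y_j=\sqrt{1-b_j^2}\,g_j+b_j\eta_j,\qquad z_j=b_jg_j-\sqrt{1-b_j^2}\,\eta_j.
$$
These are independent standard normal vectors, and $g_j=\sqrt{1-b_j^2}\,y_j+b_jz_j$. Let $\mathcal H_j=\mathcal G_j\vee\sigma(y_1,y_2,\dots)$. Then $(z_i)_{i\ge j}$ is independent of $\mathcal H_j$. We show that the randomness left in the $z_i$ gives $\zeta$ a density conditionally on $y$.

*Step 1: Gaussian substitutes for $\zeta$.* Let $C$ and $C_j$ consist of the last $e$ columns of $\Lambda^{1/2}$ and $\Lambda_j^{1/2}$. They have full rank, and $C_j-C=O(j^{-3})$. Put $c_j=\sqrt{l_j}/n_{j+1}\asymp j^{-(p+1)/2}$. Summation by parts gives
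$$
\sum_{n_j<m\le n_{j+1}}\frac{\Delta K_m}{m}=\frac{K_{n_{j+1}}-K_{n_j}}{n_{j+1}}+\sum_{n_j<m<n_{j+1}}\frac{K_m-K_{n_j}}{m(m+1)}.
$$
The corresponding sum for $s_m$ is $O(n_j^{-1/2-\epsilon_0})=O(c_jj^{1/2-p\epsilon_0})$. By (A.1) and (A.2),
$$
\zeta_{n_{j+1}}-\zeta_{n_j}=c_jg_jC_j+O(c_jj^{-1}\log j)\quad\text{a.s.}\tag{3.2}
$$
Define
$$
R_j=\sum_{i\ge j}c_ig_i,\qquad\widehat\zeta_j=\zeta_{n_j}+R_jC_j.
$$
Then $\widehat\zeta_j\to\zeta$ a.s. Given $\mathcal H_j$, the vector $\widehat\zeta_j$ is a nondegenerate Gaussian. Hence the law of $(\widehat\zeta_j,y)$ is absolutely continuous with respect to $Q=\mathrm{Leb}\otimes\mathrm{Law}(y)$.

*Step 2: comparison of successive substitutes.* Given $\mathcal H_{j+1}$, the vector $R_{j+1}$ is Gaussian with mean $m_j$ and covariance $v_j^2I$, where
$$
m_j=\sum_{i>j}c_i\sqrt{1-b_i^2}\,y_i,\qquad v_j^2=\sum_{i>j}c_i^2b_i^2\asymp c_j^2j^{1/2}.
$$
The vector $m_j$ is itself a centred Gaussian with variance $O(jc_j^2)$. So $m_j=O(c_j\sqrt{j\log j})$ a.s.

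Both $\widehat\zeta_j=\zeta_{n_j}+c_jg_jC_j+R_{j+1}C_j$ and $\widehat\zeta_{j+1}$ are Gaussian given $\mathcal H_{j+1}$. By (3.2), their conditional means differ by $O(c_jj^{-1}\log j)$. Their conditional covariances are $v_j^2C_j^{\rm t}C_j$ and $v_j^2C_{j+1}^{\rm t}C_{j+1}$.

Let $d_j$ be the total variation distance between these two conditional laws. It is $\mathcal H_{j+1}$-measurable. Since $C^{\rm t}C$ is positive definite,
$$
d_j=O\big(v_j^{-1}c_jj^{-1}\log j+j^{-3}\big)=O(j^{-5/4}\log j)\quad\text{a.s.}\tag{3.3}
$$

*Step 3: passage to the limit.* Fix $J$. For $j\ge J$, let
$$
A_j=\{d_i\le i^{-9/8}\text{ for all }J\le i<j\}\in\mathcal H_j,\qquad A_\infty=\bigcap_jA_j.
$$
For a continuous function $0\le f\le1$, conditioning on $\mathcal H_{j+1}$ gives
$$
\mathsf E[f(\widehat\zeta_{j+1},y);A_{j+1}]\le\mathsf E[f(\widehat\zeta_j,y);A_j]+j^{-9/8}.
$$
Iterating and letting $j\to\infty$, we obtain
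$$
\mathsf E[f(\zeta,y);A_\infty]\le\mathsf Ef(\widehat\zeta_J,y)+\sum_{j\ge J}j^{-9/8}.
$$
This extends to Borel $0\le f\le1$, by approximation in $L_1$ of the sum of the two laws. For a $Q$-null set $F$, it follows that
$$
\mathsf P((\zeta,y)\in F)\le\mathsf P(A_\infty^c)+\sum_{j\ge J}j^{-9/8}.
$$
By (3.3), the right side tends to zero as $J\to\infty$. Thus $(\zeta,y)$ is dominated, and Proposition A.3 gives (3.1).

Finally, the matrix formed by the first $d$ columns of $\Lambda^{1/2}$ has a polar decomposition $O\Gamma^{1/2}$. Here $O$ has orthonormal columns and can be chosen as a Borel function of $\zeta$. Given $\zeta$, the process $B=WO$ is a standard Brownian motion. It is therefore independent of $\zeta$, and it satisfies (1.5). $\square$

## 4. Urn models

An urn with $d\ge2$ colours evolves by $Y_n=Y_{n-1}+X_nD_n$. The draw $X_n$ equals the $k$th unit vector $e_k$ with conditional probability $Y_{n-1,k}/T_{n-1}$, where $T_n=\sum_kY_{n,k}$. In a clinical trial, $N_n=\sum_{m\le n}X_m$ records the treatment allocations. We take $Y_0$ deterministic with positive entries.

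The obstruction of Section 2 already occurs among the urns studied by Zhang (2016).

**Example 4.1.** Let $d=2$, and let $H$ have all entries equal to $1/2$. With the notation of (2.2), put $D_n=(1+c\sigma_{n-1}\xi_n)H$. Here $\xi_n$ is independent of the past and of $X_n$, and $c>0$ is small enough that all entries are positive.

The generating matrix is $H$ at every step. Assumptions 4.1 and 4.2 of Zhang (2016) hold, and every entry of the limiting covariance matrices $V_q$ equals $c^2\Gamma/4$. The total number of balls is $T_n=T_0+n+cM_n$.

By Theorem 2.2, for typical $\lambda\in(1/2,1)$ the process $T_n-n$ is within $O(\log n)$ of $c\,\Gamma^{1/2}B(n)$ for some $B$ independent of the $V_q$. When $1/\lambda$ is the golden ratio, no such $B$ achieves even $o(\varphi(n))$.

We next consider the randomly reinforced urn with equal means, whose limiting composition is random. Stable CLTs and CLTs conditional on $\mathcal F_n$ are known for it (Aletti, May and Secchi, 2009; Berti et al., 2011). Zhang (2014) obtained a Gaussian process approximation for two colours. Theorem 3.2 allows us to condition on the limit itself. For the Pólya urn this can be done by de Finetti's theorem, but with random reinforcements the draws need not be exchangeable.

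**Theorem 4.1.** *Let the $D_n$ be i.i.d. diagonal matrices, each independent of the past and of $X_n$. Suppose that the diagonal entries lie in $[a,b]\subset(0,\infty)$ and have mean $1$ and second moments $m_1,\dots,m_d$. Then $\zeta_n=Y_n/T_n$ converges a.s. to a vector $\zeta$ with positive coordinates $\zeta^{(k)}$. Put*
$$
\Sigma_1=\sum_k\zeta^{(k)}(e_k-\zeta)^{\rm t}(e_k-\zeta),\qquad\Sigma_2=\sum_km_k\zeta^{(k)}(e_k-\zeta)^{\rm t}(e_k-\zeta).
$$
*On an extension there is a process $(B_1,B_2)$ which, given $\zeta$, is a Brownian motion with covariance $\begin{pmatrix}\Sigma_1&\Sigma_1\\\Sigma_1&\Sigma_2\end{pmatrix}$, such that for some $\tau>0$, a.s.,*
$$
\zeta_n-\zeta=-\int_n^\infty\frac{dB_2(t)}{t}+o(n^{-1/2-\tau}),\qquad\frac{N_n}{n}-\zeta_n=\frac{B_1(n)-B_2(n)}{n}+o(n^{-1/2-\tau}).
$$
*Consequently, for almost every value of $\zeta$, the conditional law of $\sqrt n(N_n/n-\zeta)$ given $\zeta$ converges weakly to $N(0,2\Sigma_2-\Sigma_1)$.*

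**Proof.** Let $U_n=T_n-T_{n-1}$ and $x_{n,k}=U_nX_{n,k}/Y_{n-1,k}$. Then
$$
\mathsf E[x_{n,k}\mid\mathcal F_{n-1}]=\frac1{T_{n-1}},\qquad\sum_nx_{n,k}^2\le\sum_{i\ge0}\frac{b^2}{(Y_{0,k}+ia)^2}<\infty.
$$
Since $Y_{n,k}=Y_{n-1,k}(1+x_{n,k})$, the $L_2$ martingale convergence theorem shows that $\log Y_{n,k}-\sum_{m<n}1/T_m$ has a finite limit for each $k$. So $\zeta$ exists and has positive coordinates.

Put $\Delta M_n=X_n-\zeta_{n-1}$ and $\Delta K_n=U_n(X_n-\zeta_{n-1})$. These are bounded martingale differences, and
$$
\zeta_n-\zeta_{n-1}=\frac{\Delta K_n}{T_n}=\frac{\Delta K_n+s_n}{n},\qquad s_n=\Delta K_n\Big(\frac n{T_{n-1}}-1\Big)+O(n^{-1}).
$$
The martingales $T_n-n$ and $K_n$ have bounded increments, so both are $O(n^{5/8})$ a.s. The predictable factor in $s_n$ is therefore $O(n^{-3/8})$. Martingale convergence and Kronecker's lemma give $\sum_{m\le n}s_m=o(n^{1/4})$. Summation by parts then gives $\zeta_n-\zeta=O(n^{-3/8})$.

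The conditional covariance of $(\Delta M_n,\Delta K_n)$ is the block matrix in the statement, with $\zeta_{n-1}$ in place of $\zeta$. So Assumption 1.1 holds with $\epsilon_0=1/4$. Also $\Sigma_2\ge\Sigma_1=\operatorname{diag}(\zeta)-\zeta^{\rm t}\zeta$, and the leading $(d-1)\times(d-1)$ block of the last matrix is positive definite.

Apply Theorem 3.2 to the first $d-1$ coordinates of $\zeta_n$ and $K_n$, which determine the last ones. It gives $(M_n,K_n)=(B_1(n),B_2(n))+o(n^{1/2-\tau})$, where we may take $\tau<1/4$. The two approximations now follow from the identities
$$
\zeta_n-\zeta=-\sum_{m>n}\frac{\Delta K_m+s_m}{m},\qquad N_n-n\zeta_n=M_n-K_n-\sum_{m\le n}s_m,
$$
after summation by parts in the first.

Given $\zeta$, the two Gaussian terms involve disjoint time intervals and so are independent. Their covariances are $\Sigma_2/n$ and $(\Sigma_2-\Sigma_1)/n$. Almost sure statements remain valid under almost every conditional law, which proves the last assertion. $\square$

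## Appendix A. Basic results for martingales and couplings

The first proposition uses the standard blocking method of Berkes and Philipp (1979), with a Gaussian completion of the conditional variance. We include a proof because we need an adapted coupling and a random limit.

**Proposition A.1.** *Let a martingale $L$ satisfy Assumption 1.1 with limiting covariance $\Lambda$, and let $p$ be a sufficiently large integer. On an extension there are a filtration $\mathcal G_j\supset\mathcal F_{n_j}$, positive definite $\mathcal F_{n_j}$-measurable matrices $\Lambda_j$, and standard normal vectors $g_j$ with the following properties. Each $g_j$ is $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$. Almost surely,*
$$
\Lambda_j^{1/2}-\Lambda^{1/2}=O(j^{-3}),\qquad L_{n_{j+1}}-L_{n_j}=\sqrt{l_j}\,\big(g_j\Lambda^{1/2}+O(j^{-3})\big),\tag{A.1}
$$
$$
\max_{n_j\le n\le n_{j+1}}\|L_n-L_{n_j}\|=O(\sqrt{l_j}\log j).\tag{A.2}
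$$

**Proof.** *Reductions.* Suppose first that (1.4) holds in $L_1$, and fix an integer $r\ge4/\epsilon_0$. Markov's inequality and the Borel–Cantelli lemma give $\langle L\rangle_n-n\Lambda=O(n^{1-\epsilon_0/2})$ a.s. along $n=i^r$. Monotonicity of $\langle L\rangle_n$ then gives the bound $O(n^{1-1/r})$ for all $n$. Condition (1.3) persists when $\epsilon_0$ is decreased. So we may assume that (1.4) holds a.s.

Let $X_m$ be $\Delta L_m\mathbb I\{\|\Delta L_m\|^2<m^{1-\epsilon_0}\}$ minus its conditional mean. Let $V_n$ be the sum of the conditional covariances of $X_1,\dots,X_n$, and let $t_m$ be the conditional expectation in (1.3).

The conditional second moment of $\Delta L_m-X_m$ is at most $t_m$. The conditional covariances of $\Delta L_m$ and $X_m$ differ in norm by at most $2t_m$. By martingale convergence and Kronecker's lemma,
$$
L_n-\sum_{m\le n}X_m=o(n^{(1-\epsilon_0)/2}),\qquad V_n=n\Lambda+o(n^{1-\epsilon_0})\quad\text{a.s.}\tag{A.3}
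$$

*One block.* Take $p\ge41/\epsilon_0$, so that $n_{j+1}^{1-\epsilon_0}/l_j=O(j^{-40})$. Put $\Lambda_j=V_{n_j}/n_j+j^{-8}I$. Then $\Lambda_j^{1/2}-\Lambda^{1/2}=O(j^{-4})$. For $n_j<m\le n_{j+1}$, define
$$
x_m=l_j^{-1/2}X_m\,\mathbb I\{V_m-V_{n_j}\le l_j\Lambda_j\}.
$$
These are martingale differences, and $\|x_m\|\le Cj^{-20}$ with $C$ nonrandom. Let $v_m$ be their conditional covariances. The matrices $Q_m=\Lambda_j-\sum_{n_j<i\le m}v_i$ are predictable and positive semidefinite. By (A.3), a.s. for large $j$ all the indicators equal one and $Q_{n_{j+1}}=O(j^{-8})$.

With a fresh standard normal vector $g'_j$, set
$$
T_{j,m}=\sum_{n_j<i\le m}x_i+g'_jQ_m^{1/2},\qquad T_j=T_{j,n_{j+1}}.
$$
Given $\mathcal F_{m-1}$, passing from $T_{j,m-1}$ to $T_{j,m}$ replaces, in law, a $N(0,v_m)$ summand by $x_m$. The first two moments agree. For a test function $f$ with bounded third derivatives, the Taylor error is therefore at most $C\|D^3f\|_\infty j^{-20}\operatorname{tr}v_m$. Summing over $m$,
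$$
\big|\mathsf E[f(T_j)-f(g'_j\Lambda_j^{1/2})\mid\mathcal F_{n_j}]\big|\le C\|D^3f\|_\infty\,j^{-20}\operatorname{tr}\Lambda_j.
$$
Smoothing a $1$-Lipschitz function at scale $\delta$ changes it by $O(\delta)$ and makes its third derivatives $O(\delta^{-2})$. Optimizing over $\delta$, the conditional law of $T_j$ is within $C(j^{-20}\operatorname{tr}\Lambda_j)^{1/3}$ of $N(0,\Lambda_j)$ in the $L_1$ Wasserstein distance.

*The coupling.* Optimal couplings can be selected measurably (Villani, 2009, Corollary 5.22). Using a fresh uniform variable, we thus obtain a vector $g_j$ that is standard normal given $\mathcal F_{n_j}$. Let $\mathcal G_j$ be generated by $\mathcal F_{n_j}$ and the auxiliary variables of the earlier blocks. Then $g_j$ has the required measurability and independence, and
$$
\mathsf E\big[\|T_j-g_j\Lambda_j^{1/2}\|\mid\mathcal G_j\big]\le Cj^{-6}(\operatorname{tr}\Lambda_j)^{1/3}.
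$$
The conditional Borel–Cantelli lemma gives $T_j-g_j\Lambda_j^{1/2}=O(j^{-4})$ a.s. Also $g_j'Q_{n_{j+1}}^{1/2}=O(j^{-4}\sqrt{\log j})$. Together with (A.3), these bounds prove (A.1).

By Freedman's (1975) inequality, the conditional probability that a given coordinate of some partial sum of the $x_m$ in block $j$ exceeds $\log j$ in modulus is at most
$$
2\exp\Big\{-\frac{\log^2j}{2\|\Lambda_j\|+Cj^{-20}\log j}\Big\}.
$$
This is summable a.s., and (A.2) follows. $\square$

**Proposition A.2.** *Let $y=(y_j)$ be a sequence of independent random vectors, and let $V$ be a random vector such that $(V,y)$ is dominated. On an extension there is a copy $y'$ of $y$, independent of $V$, such that a.s. $y'_j=y_j$ for all large $j$.*

**Proof.** Let $f$ be the density of $(V,y)$ with respect to the product law $Q$. Approximate $f$ in $L_1(Q)$ by functions of $V$ and finitely many of the $y_j$. This shows that
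$$
\mathsf E_Q[f\mid V,y_n,y_{n+1},\dots]\to\mathsf E_Q[f\mid V]=1\quad\text{in }L_1(Q).
$$
So if $(V',y')$ has law $Q$, the total variation distance between the laws of $((V,y_j))_{j\ge n}$ and $((V',y'_j))_{j\ge n}$ tends to zero.

Goldstein's (1979) theorem states that two random sequences in a Polish space with this property can be coupled to agree eventually. In such a coupling, $V'=V$. Sample $y'$ on an extension from its conditional law given $(V,y)$ under this coupling. $\square$

**Proposition A.3.** *In the setting of Proposition A.1, let $\eta_j$ be fresh independent standard normal vectors. Let $0\le b_j\le j^{-1/4}$ be constants, and put $y_j=\sqrt{1-b_j^2}\,g_j+b_j\eta_j$. If $(V,y)$ is dominated, then on an extension there is a standard Brownian motion $W$, independent of $V$, with*
$$
L_n=W(n)\Lambda^{1/2}+o(n^{1/2-1/(5p)})\quad\text{a.s.}
$$

**Proof.** Take $y'$ from Proposition A.2. Using fresh randomness, construct a Brownian motion $W$ with $W(n_{j+1})-W(n_j)=\sqrt{l_j}\,y'_j$. It is independent of $V$.

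The vector $\sum_{i<j}\sqrt{l_i}(g_i-y_i)$ is a centred Gaussian with variance $O(n_jj^{-1/2})$. Hence it is $O(\sqrt{n_j}\,j^{-1/4}\sqrt{\log j})$ a.s. The errors in (A.1) sum to $O(\sqrt{n_j}\,j^{-5/2})$, and replacing $y$ by $y'$ costs $O(1)$. Within block $j$, both $L$ and $W$ oscillate by $O(\sqrt{n_j}\,j^{-1/2}\log j)$. Each of these bounds is $o(\sqrt{n_j}\,j^{-1/5})$. $\square$

## Appendix B. Pisot numbers and self-similar measures

**Proposition B.1.** *Let $\beta$ be an irrational Pisot number. There are $q\in\mathbb R$, $C<\infty$ and $0<\kappa<1$ such that*
$$
\operatorname{dist}(q\beta^j,\mathbb Z)\le C\kappa^{|j|}\quad\text{and}\quad\cos(2\pi q\beta^j)\ne0\quad\text{for all }j\in\mathbb Z,
$$
*and $\sum_{j\in\mathbb Z}\tan(2\pi q\beta^j)\ne0$.*

**Proof.** Let $f$ be the minimal polynomial of $\beta$, with roots $\beta=\beta_1,\beta_2,\dots,\beta_s$, where $s\ge2$. Fix $\kappa<1$ larger than $1/\beta,|\beta_2|,\dots,|\beta_s|$. We first find a periodic sequence modulo $1$ with a nonzero tangent sum. We then make $q\beta^j$ follow it for many periods.

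*Step 1: a periodic sequence.* For a prime $k>2^s$, let $\Phi_k(z)=1+z+\dots+z^{k-1}$. The resultant $R_k=\prod_i\Phi_k(\beta_i)$ is an integer, and $|R_k|\to\infty$ as $k\to\infty$.

If a prime $\ell$ divides $R_k$, then $f$ and $\Phi_k$ have a common root $b$ in the algebraic closure of $\mathbb F_\ell$, and $b^k=1$. This cannot happen for $\ell=2$. Indeed, in that case $b\ne1$ because $k$ is odd, so $b$ would have order $k$ in a field with at most $2^s$ elements. We can therefore fix $k$, an odd prime $\ell$ dividing $R_k$, and such a root $b$.

Let $\mathbb F_\ell(b)$ have $\ell^r$ elements. Consider its nonzero linear maps to $\mathbb F_\ell$, up to scalar multiples. For each $j$, exactly $\ell^{r-1}$ of these classes are nonzero at $b^j$. Since $k\ell^{r-1}$ is odd, some linear map $\psi$ is nonzero at $b^j$ for an odd number of indices $0\le j<k$.

Put $t_j=\psi(b^j)/\ell\in\mathbb R/\mathbb Z$ for $j\in\mathbb Z$. This sequence has period $k$ and satisfies the linear recurrence with characteristic polynomial $f$. If $t_j\ne0$, then $\omega=e^{4\pi\mathrm it_j}$ is a primitive $\ell$th root of unity, and
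$$
\mathrm i\tan(2\pi t_j)=1-2\,\frac{1-\omega}{1-\omega^2}.
$$
The fraction is an algebraic integer, because $\omega$ is a power of $\omega^2$. Set $T=\sum_{j=0}^{k-1}\tan(2\pi t_j)$. Then $\mathrm iT$ is an odd integer plus twice an algebraic integer. Hence $T\ne0$.

*Step 2: an orbit approaching it.* The trace form on $\mathbb Q(\beta)$ is nondegenerate. So there is $x\in\mathbb Q(\beta)$ with $\operatorname{Tr}(x\beta^j)\equiv t_j\pmod1$ for $0\le j<s$. The recurrence extends this congruence to all $j\ge0$. Thus
$$
x\beta^j\equiv t_j+O(\kappa^j)\pmod1,\qquad j\ge0.\tag{B.1}
$$
Adding an element of $\mathbb Z[\beta]$ to $x$ preserves (B.1). We use this freedom to make every $x\beta^j$, $j\in\mathbb Z$, irrational.

Write $x_2$ for the conjugate of $x$ corresponding to $\beta_2$. If $x\ne0$ and some $x\beta^j$ is rational, then $|x/x_2|$ belongs to the set $\mathcal D=\{|\beta/\beta_2|^i:i\in\mathbb Z\}$, which is closed and discrete in $(0,\infty)$. For a large integer $m_0$, the ratio $|m_0+\beta|/|m_0+\beta_2|$ lies strictly between $1$ and $|\beta/\beta_2|$, so it is not in $\mathcal D$. It therefore suffices to replace $x$ by $x+m(m_0+\beta)$ with $m$ a large integer.

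*Step 3: the choice of $q$.* Put $q_N=x(\beta^{2kN}-1)$. By (B.1) and periodicity, $\operatorname{dist}(q_N\beta^j,\mathbb Z)\le C_N\kappa^{|j|}$ for all $j\in\mathbb Z$. Modulo $1$, with constants independent of $N$,
$$
q_N\beta^j\equiv\begin{cases}x\beta^{j+2kN}+O(\kappa^{|j|}),&j<-kN,\\ t_j-x\beta^j+O(\kappa^{j+2kN}),&j\ge-kN.\end{cases}
$$
The absolute values of these errors sum to $O(\kappa^{kN})$.

The numbers $x\beta^j$ and $t_j-x\beta^j$ are irrational. As $|j|\to\infty$, they accumulate modulo $1$ only at multiples of $1/\ell$. So they stay a positive distance away from the poles $\pm1/4$ of $\tan(2\pi\,\cdot)$. For large $N$, therefore, no $\cos(2\pi q_N\beta^j)$ vanishes, and
$$
\sum_j\tan(2\pi q_N\beta^j)=\sum_{i<kN}\tan(2\pi x\beta^i)+\sum_{j\ge-kN}\tan\big(2\pi(t_j-x\beta^j)\big)+o(1).
$$
By (B.1) and the geometric decay of $x\beta^j$ as $j\to-\infty$, each sum on the right equals $NT+O(1)$. Take $q=q_N$ with $N$ large. $\square$

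The next fact is a variant of an observation of Hochman (2014).

**Proposition B.2.** *Let $\mathcal Q_n$ be the set of nonzero polynomials of degree at most $n$ with coefficients in $\{0,\pm1,\pm2\}$. Then*
$$
E_0=\Big\{\lambda\in(1/2,1):\ \min_{P\in\mathcal Q_n}|P(\lambda)|^{1/n}\to0\Big\}
$$
*has Hausdorff dimension zero.*

**Proof.** Fix $1/2<r<r'<1$. Write $P\in\mathcal Q_n$ as $z^mP_0(z)$ with $|P_0(0)|\ge1$. Since $|P_0(z)|\le2/(1-|z|)$, Jensen's formula bounds the number of zeros of $P_0$ in $|z|\le r'$ by a constant $J\ge1$ depending only on $r'$. Factoring $P$ gives, for $\lambda\in[1/2,r]$,
$$
|P(\lambda)|\ge(r'-r)^n\min\{1,\operatorname{dist}(\lambda,P_0^{-1}(0))\}^J.
$$
Let $0<\delta<1$. Each $\lambda\in E_0\cap[1/2,r]$ therefore lies, for all large $n$, within $\delta^n$ of one of at most $n5^{n+1}$ points. So this set has dimension at most $\log5/\log(1/\delta)$. Let $\delta\to0$, and then let $r\to1$. $\square$

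Finally, we state the two published results used in the proof of Theorem 2.2(ii). Let $0<a<1$. Let $\chi_j$ be i.i.d. nonconstant real random variables taking finitely many values, with probabilities $p_i$. Let $\nu$ be the law of $\sum_{j\ge0}a^j\chi_j$.

*Exponential separation* means that, for some $\delta>0$ and infinitely many $n$, distinct digit words of length $n$ give sums $\sum_{j<n}a^j\chi_j$ that are at least $\delta^n$ apart.

**Proposition B.3.** *(a) (Erdős–Kahane; see Shmerkin, 2014, Proposition 2.3.) There is a set $E_1\subset(0,1)$ of Hausdorff dimension zero, not depending on the digit law, such that $a\notin E_1$ implies $|\widehat\nu(t)|\le C|t|^{-\gamma}$ for some $C,\gamma>0$.*

*(b) (Shmerkin, 2019, Theorem 1.11 and Lemma 1.7.) Under exponential separation, the $L^q$ dimension of $\nu$ equals*
$$
\min\Big\{1,\ \frac{\log\sum_ip_i^q}{(q-1)\log a}\Big\}\qquad\text{for every }q>1.
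$$
*In particular, if $\max_ip_i\le a$, all these dimensions equal $1$, and $\nu([x-r,x+r])\le C_\gamma r^{1-\gamma}$ for all $\gamma>0$, $x\in\mathbb R$ and $0<r\le2$.*

## References

Aletti, G., May, C. and Secchi, P. (2009). A central limit theorem, and related results, for a two-color randomly reinforced urn. *Adv. Appl. Probab.* **41** 829–844.

Berkes, I. and Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* **7** 29–54.

Berti, P., Crimaldi, I., Pratelli, L. and Rigo, P. (2011). A central limit theorem and its applications to multicolor randomly reinforced urns. *J. Appl. Probab.* **48** 527–546.

Eberlein, E. (1986). On strong invariance principles under dependence assumptions. *Ann. Probab.* **14** 260–270.

Erdős, P. (1939). On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* **61** 974–976.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23** 103–111.

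Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete* **46** 193–204.

Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* **180** 773–822.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

Laruelle, S. and Pagès, G. (2013). Randomized urn models revisited using stochastic approximation. *Ann. Appl. Probab.* **23** 1409–1436.

Monrad, D. and Philipp, W. (1990). The problem of embedding vector-valued martingales in a Gaussian process. *Theory Probab. Appl.* **35** 374–377.

Monrad, D. and Philipp, W. (1991). Nearby variables with nearby conditional laws and a strong approximation theorem for Hilbert space valued martingales. *Probab. Theory Related Fields* **88** 381–404.

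Saglietti, S., Shmerkin, P. and Solomyak, B. (2018). Absolute continuity of non-homogeneous self-similar measures. *Adv. Math.* **335** 60–110.

Shmerkin, P. (2014). On the exceptional set for absolute continuity of Bernoulli convolutions. *Geom. Funct. Anal.* **24** 946–958. arXiv:1303.3992.

Shmerkin, P. (2019). On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Ann. of Math.* **189** 319–391. arXiv:1609.07802.

Stout, W. F. (1970). The Hartman–Wintner law of the iterated logarithm for martingales. *Ann. Math. Statist.* **41** 2158–2160.

Villani, C. (2009). *Optimal Transport: Old and New.* Springer, Berlin.

Zhang, L.-X. (2004). Strong approximations of martingale vectors and their applications in Markov-chain adaptive designs. *Acta Math. Appl. Sin. Engl. Ser.* **20** 337–352.

Zhang, L.-X. (2014). A Gaussian process approximation for two-color randomly reinforced urns. *Electron. J. Probab.* **19**. arXiv:1104.3392.

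Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* **26** 3630–3658. arXiv:1602.05708.
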